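# The Order of a Divergence Needed for Dimension-Free Robust Estimation of a Normal Mean

Claude

*Autonomous unpublished manuscript*

SUMMARY

A divergence can be minimised without density estimation if, apart from a term free of the parameter, it is the expectation of a function of $k$ observations. We call $k$ its order; the density power divergence has order one. We bound the robustness of all such criteria in the $p$-variate normal location model. Bias is maximised over contaminations and over parameter sets containing the true value. The kernel may be any measurable function that is bounded in the data, with a bound polynomial in the parameter. Up to logarithmic factors, order $p$ is necessary and sufficient for the bias under total variation contamination $\epsilon$ to be at most a dimension-free multiple of $\epsilon$ as $\epsilon\to0$. Under any fixed proportion of gross errors, bounded bias requires order at least $p^{1/2}$, again up to logarithmic factors. Thus no criterion of fixed order has the dimension-free robustness of Hellinger distance.

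*Some key words:* Contamination sensitivity; Density power divergence; Maximum bias; Minimum distance estimation; Poisson process; $U$-statistic.

## 1. INTRODUCTION

Minimum distance estimators inherit their robustness from the triangle inequality (Beran, 1977; Donoho & Liu, 1988). With Hellinger or total variation distance the resulting bias bounds do not involve the dimension, but the distance must be computed from a smoothed version of the data. Basu, Harris, Hjort & Jones (1998) avoided smoothing by using the density power divergence, whose parameter-dependent part is an ordinary expectation. Many related criteria have followed; see Jones et al. (2001) and Broniatowski, Toma & Vajda (2012). Roy et al. (2026) optimise efficiency under a breakdown constraint within a large family containing the density power divergence.

It is natural to ask whether some better choice could keep both advantages. By Halmos (1946), the functionals that can be estimated unbiasedly for every distribution are those estimated by $U$-statistics. The question is therefore how many observations the kernel of a $U$-statistic must examine at once before its minimiser is as robust as a minimum distance estimator.

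For the normal mean in $p$ dimensions we show that the answer grows polynomially with $p$. For dimension-free sensitivity to total variation contamination it is $p$, up to logarithmic factors. For bounded bias under a fixed proportion of gross errors it lies between $p^{1/2}$ and $p$, with the same qualification. Throughout, a criterion is required to work on every parameter set containing the true value, as a metric does.

The closest earlier result is that of He & Simpson (1993). They showed that locally linear estimators have a sensitivity that grows with dimension, while minimum variation distance estimators do not. Minimisers of $U$-statistics need not be locally linear, and §3·1 gives one that escapes their bound. Diakonikolas, Kane & Stewart (2017) and Canonne et al. (2023) bound the sample size needed for robust testing of a normal mean. Bounds of that type show that a bounded kernel separates two hypotheses only by a small margin. This does not settle our question, since any positive margin determines the minimiser in a large enough sample. Casalaina-Martin et al. (2017) bound the number of observations that a loss needs in order to elicit a given functional exactly, whereas we must exclude every functional of small bias. Diakonikolas et al. (2025) treat polynomial threshold tests, with degree measured in the coordinates of the data; here that degree is unrestricted.

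Section 2 gives the definitions and states the lower bounds. Section 3 constructs criteria of small bias. The lower bounds are proved in §4, and §5 records what remains open.

## 2. DIVERGENCES OF FINITE ORDER AND THEIR MAXIMUM BIAS

### 2·1. Criteria of order $k$

Let $F_t=N_p(t,I)$, with density $f_t$. A *criterion of order $k$* is a function

$$Q(G,t)=\int h(x_1,\ldots,x_k;t)\,dG(x_1)\cdots dG(x_k),\tag{2.1}$$

where $h$ is jointly measurable and symmetric in the $x_i$, and, for some finite $C_h$,

$$\sup_x|h(x;t)|\le C_h(1+|t|)^{C_h}.\tag{2.2}$$

Boundedness in $x$ is necessary if (2.1) is to converge absolutely for every $G$. Given boundedness, (2.2) holds for every translation invariant criterion. We assume no smoothness, invariance or Fisher consistency, and $h$ may depend on the contamination level.

A divergence has order $k$ if, after removal of a term depending only on $G$, it is a strictly increasing function of such a $Q$. For the density power divergence with $\alpha>0$,

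$$h(x;t)=\int f_t^{1+\alpha}-(1+1/\alpha)f_t^\alpha(x).$$

Its logarithmic version, and maximum mean discrepancies with bounded kernels, also have order one. Cramér–von Mises criteria and fixed quadratic forms in bounded estimating functions have order two. Any bounded loss averaged over batches of $k$ observations has order $k$, whatever calculation is performed inside a batch.

### 2·2. Maximum bias

We use the gross-error and total variation neighbourhoods

$$\mathcal N_{GE}(\theta)=\{(1-\epsilon)F_\theta+\epsilon H:\ H\text{ arbitrary}\},\qquad \mathcal N_{TV}(\theta)=\{G:\ \sup_S|G(S)-F_\theta(S)|\le\epsilon\}.$$

For either choice define

$$b(Q,\epsilon)=\sup\{|t-\theta|:\ G\in\mathcal N(\theta),\ Q(G,t)\le Q(G,\theta)\}.\tag{2.3}$$

Equivalently, $b$ is the largest bias of a minimiser of $Q(G,\cdot)$ over a parameter set $\Omega$, maximised over all $\Omega\subset R^p$ containing $\theta$. It describes the criterion before a particular submodel has been chosen.

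Always $b_{TV}\ge b_{GE}\ge\epsilon$, because the gross-error neighbourhoods of two parameters at distance $\epsilon$ intersect. The triangle inequality bounds (2.3) by $\{-8\log(1-4\epsilon)\}^{1/2}$ for Hellinger distance when $\epsilon<1/4$, and by a constant times $\epsilon$ for total variation distance when $\epsilon$ is small. Neither bound involves $p$.

### 2·3. The order required for robustness

THEOREM 2·1. *There is an absolute constant $c>0$ such that, for all $p\ge2$, all $k\ge1$ and every criterion $Q$ satisfying (2.1) and (2.2),*

*(a) $b_{TV}(Q,\epsilon)\ge c\,\epsilon\,(p/k)^{1/4}(\log p)^{-5}$ for $0<\epsilon\le e^{-2p}$;*

*(b) $b_{GE}(Q,\epsilon)\ge c\,\epsilon\,(p/k^2)^{1/4}(\log p)^{-5}$ for $0<\epsilon<1/2$.*

Part (a) is designed for the sensitivity $\limsup_{\epsilon\to0}b_{TV}(Q,\epsilon)/\epsilon$. Combining the theorem with Theorem 3·1 below gives our main conclusion.

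COROLLARY 2·1. *Fix a sufficiently large constant $\gamma$. The least order of a criterion whose total variation sensitivity is at most $\gamma$ lies between $c_\gamma\,p(\log p)^{-20}$ and $p+1$, where $c_\gamma>0$. For fixed $\epsilon\in(0,1/2)$, a criterion with $b_{GE}(Q,\epsilon)\le\gamma$ has order at least $c_{\gamma,\epsilon}\,p^{1/2}(\log p)^{-10}$, where $c_{\gamma,\epsilon}>0$.*

## 3. SPECIAL CRITERIA: ATTAINABLE BIAS

### 3·1. A half-space divergence

Let $k$ be even. Draw $u$ uniformly from the unit sphere and $Y$ independently from $F$, and let $S=\{x:u^Tx\le u^TY\}$. Define

$$d_k(G,F)=E\{G(S)-F(S)\}^k.$$

This has order $k$, with kernel $E\prod_i\{1_S(x_i)-F(S)\}$. It is nonnegative, and for normal $F$ the Cramér–Wold theorem shows that it vanishes only at $G=F$. It replaces the supremum in the half-space distance of Donoho & Liu (1988) by a high moment, a familiar way of approximating a norm by a polynomial; compare Barvinok (2003).

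THEOREM 3·1. *There are absolute constants $C,\epsilon_0>0$ such that $b_{TV}(d_k,\epsilon)\le C\epsilon(1+p/k)^{1/2}$ for all $p$, all even $k$ and all $\epsilon\le\epsilon_0$.*

*Proof.* Suppose that $G\in\mathcal N_{TV}(\theta)$ and $d_k(G,F_t)\le d_k(G,F_\theta)$. The right side is at most $\epsilon^k$. With $S$ drawn for $F_t$, Minkowski's inequality bounds the $L_k$ norm of $F_\theta(S)-F_t(S)$ by $2\epsilon$. Given $u$, this variable has mean $\Phi\{u^T(t-\theta)/\sqrt2\}-\frac12$.

Writing $u$ as a normalised normal vector shows that $u_1^2\ge k/(k+2p)$ with probability at least $c^k$, for an absolute $c>0$. Jensen's inequality now gives

$$c\left[\Phi\left\{|t-\theta|\,k^{1/2}(2k+4p)^{-1/2}\right\}-\tfrac12\right]\le2\epsilon .$$

Take $\epsilon_0=c/8$. □

### 3·2. A criterion tuned to the proportion of gross errors

The power of $p$ in Theorem 2·1(b) cannot be improved for fixed $\epsilon$. The rate in the next result is suggested by robust testing (Canonne et al., 2023).

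We use the following fact here and in §4 (Davidson & Szarek, 2001, Theorem II.13). The largest singular value of a $j\times p$ standard normal matrix exceeds $\sqrt p+\sqrt j+x$ with probability at most $e^{-x^2/2}$. If $j\le p$, the smallest falls below $\sqrt p-\sqrt j-x$ with at most the same probability.

THEOREM 3·2. *For each $\epsilon\in(0,1/2)$ and all $p,k$, there is a criterion of order $k$ with $b_{GE}(Q,\epsilon)\le C_\epsilon(1+p/k)^{1/4}$.*

*Proof.* Choose $u>0$ with $2e^{-u^2/2}<\frac12-\epsilon$. Let $-h$ be the indicator that the matrix with rows $x_i-t$ has operator norm at most $\sqrt p+(1+u)\sqrt k$. For $G\in\mathcal N_{GE}(\theta)$,

$$-Q(G,\theta)\ge(1-\epsilon)^k-e^{-u^2k/2}.$$

Let $J$ be the number of uncontaminated rows. By the binomial tail bound there is $\eta=\eta(\epsilon)>0$ with ${\rm pr}(J\le\eta k)\le2^{-k}$. Given $J>\eta k$, the operator norm is at least $|J^{1/2}(\theta-t)+Z|$, with $Z$ standard normal. This variable has variance at most one, and hence mean at least $(J|t-\theta|^2+p-1)^{1/2}$.

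If $|t-\theta|\ge C_\epsilon(1+p/k)^{1/4}$, that mean exceeds the threshold by at least $u\sqrt k$. Gaussian concentration then gives $-Q(G,t)\le2^{-k}+e^{-u^2k/2}$. Since $(1-\epsilon)^k-2^{-k}\ge(\frac12-\epsilon)^k$, we have $Q(G,t)>Q(G,\theta)$. □

## 4. PROOF OF THE LOWER BOUNDS

### 4·1. Plan and notation

We choose a random line and attach a random contaminated distribution to each point of a short segment on it. If the bias is small, the gradient of $Q$ at the true centre is controlled by the margin by which that centre beats a rival. On the other hand, all these distributions give almost the same average slope of $Q$ along the line. The margins of two rivals over one another therefore add up to a tiny fraction of the gradient. This forces the gradient to vanish.

Hiding a moment-matched distribution along a random direction is an idea of Diakonikolas et al. (2017). Matching moments of Poisson weights is familiar from functional estimation, for example Wu & Yang (2016). What is needed in addition here is an error bound relative to the gradient itself.

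Put $L=\log p$. Let $\rho=(p/k)^{1/4}L^{-5}$ in case (a) and $\rho=(p/k^2)^{1/4}L^{-5}$ in case (b). Since $b\ge\epsilon$, we may assume that $\rho\ge1$ and that $p$ exceeds any given absolute constant. Define

$$\delta=\epsilon\rho,\qquad r=\lceil10L\rceil,\qquad A=C_0\rho L^4,\qquad\lambda=C_1kL,$$

and let $m=\lambda$ in case (a) and $m=\lambda^2$ in case (b). The absolute constant $C_0$ is fixed in §4·3, and $C_1$ at the end. Other positive constants $c,C$ are absolute and do not depend on $C_1$. Uniformly in $k$ and $\epsilon$,

$$4k\le\lambda\le m,\qquad A\to\infty,\qquad mA^4=o(p).\tag{4.1}$$

It is convenient to rescale, so that from now on $F_t=N(t,2I)$. We suppose that $b\le\delta/2$ and derive a contradiction.

Write $\chi_x$ for a point mass, $\phi$ for the $N(0,I)$ density, and $K$ for convolution with $\phi$. For a signed measure $G$, let $\|G\|$ be its total mass in absolute value and $G^{(s)}$ its translate by $s$. Formula (2.1) defines $Q$ for all finite signed $G$. Multiplying $G$ by a positive constant does not affect comparisons between parameter values. For a measure $\nu$ on the line and $v\in R^p$, put

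$$\nu_v(x)=\int\phi(x-av)\,\nu(da).$$

### 4·2. Two moment-matching devices

The first device concerns the weights of contaminating clusters. It is the source of the difference between the two cases: negative weights are available in case (a), but not in case (b).

LEMMA 4·1. *There is a signed measure $q$ on $[-\frac12,\frac12]$, supported on $[0,\frac12]$ in case (b), such that*

$$\int w^jq(dw)=1(j=1)\quad(0\le j\le k),\qquad\|q\|\le CmL^2,\qquad\int(e^{\lambda|w|}-1)\,|q|(dw)\le C\lambda L^2 .$$

*Proof.* We first prove a weighted Markov inequality of the type given by Nevai & Totik (1986). Let $P$ be a real polynomial of degree at most $2k$, with $|P(x)|\le e^{|x|}$ on $[-2k,2k]$. Chebyshev's growth bound gives $|P(x)|\le(e|x|/k)^{2k}$ outside this interval. Hence, on the whole line,

$$\log|P(x)|\le\omega(x)=2\min\{|x|,(2k|x|)^{1/2}\}.$$

The function $\omega$ is subadditive. For $|x+iy|\le1/L$, the Poisson inequality for a half-plane gives

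$$\log|P(x+iy)|\le\frac1\pi\int\frac{\omega(x+yt)}{1+t^2}\,dt\le2|x|+C|y|\log\frac{4k}{|y|}\le C .$$

Thus $|P'(0)|+|P''(0)|\le CL^2$ by Cauchy's inequality. By the Hahn–Banach theorem there are signed measures $q_1,q_2$ on $[-2k,2k]$ with

$$\int x^jq_i(dx)=1(j=i)\quad(0\le j\le2k),\qquad\int e^{|x|}|q_i|(dx)\le CL^2 .$$

In case (a) let $q$ be the image of $\lambda q_1$ under $w=x/\lambda$. In case (b) let it be the image of $\lambda^2q_2$ under $w=x^2/\lambda^2$, and use $e^{x^2/\lambda}-1\le(x^2/\lambda)e^{|x|/2}$ for $|x|\le\lambda/2$. □

The second device concerns positions along the line. Choose nodes $\alpha_0,\ldots,\alpha_r$ in $[-A,A]$ that maximise the absolute Vandermonde determinant. Their Lagrange polynomials $\ell_j$ are then bounded by one on $[-A,A]$. For $|y|\le\delta$ set

$$M_y=\epsilon^{-1}\sum_j\{\ell_j(0)-\ell_j(y)\}\chi_{\alpha_j},\qquad B=\frac{4r\rho}{A}\Big(\sum_j\chi_{\alpha_j}+\chi_{10A}+\chi_{-10A}\Big).$$

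The moments of $\chi_y/\epsilon+M_y$ up to order $r$ do not depend on $y$. Bernstein's inequality gives $|\ell_j'|\le2r/A$ on $[-\delta,\delta]$, so $|M_y|\le B/2$. Also $\|B\|\le500/(C_0L^2)$, and every atom of $B$ has mass at least $1/p$.

### 4·3. The contaminated distributions

The measure $\Lambda_y=|q|\otimes B+q\otimes M_y$ lies between $\frac12|q|\otimes B$ and $\frac32|q|\otimes B$. Fix $C_0$ so large that

$$\|\Lambda_y\|\le m/4,\qquad\int(e^{\lambda|w|}-1)\,\Lambda_y(dw,da)\le\lambda/16 .\tag{4.2}$$

Let the following be independent: a vector $v\sim N(0,I/p)$; standard normal vectors $Z_0,\ldots,Z_k$; and a Poisson process $\{(w_i,a_i,z_i)\}$ with intensity $\Lambda_y(dw,da)\phi(z)\,dz$. Define

$$N_y=\sum_iw_i\chi_{a_iv+z_i},\qquad G_y=F_{yv}+\epsilon\Big\{KN_y+\tfrac18N(Z_0,3I)+\sum_{i=1}^ku_i\chi_{X_i+Z_i}\Big\}.\tag{4.3}$$

The points $X_i$ and weights $u_i\ge0$, with $\sum u_i\le\frac18$, are nonrandom and will be chosen in §4·5. Write $G_{y,y'}$ for the translate of $G_y$ by $-y'v$.

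Let $\mathcal A_y$ be the event that $\frac34\le|v|\le\frac54$, that $\sum|w_i|\le\frac18$, and that $Z_0$ and all the $z_i$ have length at most $\frac32\sqrt p$. By (4.2),

$$E\exp\Big(\lambda\sum|w_i|\Big)\le e^{\lambda/16}.\tag{4.4}$$

Together with normal tail bounds, this shows that $\mathcal A_y$ fails with probability at most $e^{-c\lambda}$.

LEMMA 4·2. *On $\mathcal A_y$ the measure $G_y$ is positive, and after normalisation it belongs to $\mathcal N(yv+\eta)$ for every $|\eta|\le\epsilon/p^2$.*

*Proof.* On this event $\|G_y-F_{yv}\|\le3\epsilon/8$.

In case (a), the density ratio of $N(x,I)$ to $F_{yv}$ is at most $2^{p/2}\exp(|x-yv|^2/2)$. This is below $e^{2p}$ for each $x=a_iv+z_i$, so $G_y\ge0$. The normalised measure is within $3\epsilon/8$ of $F_{yv}$ in total variation distance, and $F_{yv}$ is within $|\eta|$ of $F_{yv+\eta}$.

In case (b), all terms in (4.3) are positive, and it suffices to show that $G_y\ge(1-\epsilon/2)F_{yv+\eta}$. Take the origin at $yv$. Then $f_\eta(x)\le f_0(x)e^{|\eta||x|/2}$, which proves the claim for $|x|\le p$. For $|x|>p$ we have $f_\eta(x)-f_0(x)\le\epsilon e^{|x|}f_0(x)$. This is less than $\epsilon/8$ times the density of the component with variance $3I$, whose centre is within $2\sqrt p$ of the origin. □

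### 4·4. Controlling the gradient by the margin

Put $\beta=\epsilon/p^3$. Let $\kappa_0$ be the product of $p$ triangular densities on $[-\beta,\beta]$. Let $\kappa_{n+1}$ be the convolution of $\kappa_n$ with the uniform density on $[-\beta/p,\beta/p]^p$. For $0\le n\le p$ the density $\kappa_n$ is supported in $|\eta|\le\epsilon/p^2$, and

$$Q_n(G,t)=\int Q(G,t+\eta)\kappa_n(\eta)\,d\eta$$

is continuously differentiable in $t$.

In one coordinate, the triangular density after one convolution is at least $1-1/p$ times the original density, and at least $\beta/(4p)$ times the modulus of the original derivative. Hence $|\nabla\kappa_0|\le(p^5/\epsilon)\kappa_1$. Convolving gives $|\nabla\kappa_n|\le(p^5/\epsilon)\kappa_{n+1}$.

Let $y,y^*\in[-\delta,\delta]$ with $|y-y^*|=\delta$, and let $n<p$. Since $b\le\delta/2$, Lemma 4·2 shows that on $\mathcal A_y$ the function

$$\eta\mapsto Q_{n+1}(G_y,y^*v)-Q(G_y,yv+\eta)$$

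is strictly positive for $|\eta|\le\epsilon/p^2$. Integrating it against $\nabla\kappa_n$ gives

$$\epsilon|\nabla Q_n(G_y,yv)|\le p^5\{Q_{n+1}(G_y,y^*v)-Q_{n+1}(G_y,yv)\}.\tag{4.5}$$

The same holds after the measure and both parameters are translated by any $s$.

Because $Q$ need not be invariant, we average over $s$. Let $\pi$ be the distribution with density proportional to $\exp(-e^{-p}|s|)$. Define a function $\Psi_n(G)$ of $s$, its mean and its norm by

$$\Psi_n(G)(s)=\epsilon\nabla Q_n(G^{(s)},s),\qquad\psi_n(G)=\int\Psi_n(G)\,d\pi,\qquad\|\Psi_n(G)\|_\pi=\int|\Psi_n(G)|\,d\pi .$$

The integrals are finite by (2.2). Put

$$D_n(y,y^*)=\int\{Q_n(G_y^{(s)},y^*v+s)-Q_n(G_y^{(s)},yv+s)\}\,\pi(ds).$$

Translation by $x$ changes the density of $\pi$ by a factor of at most $\exp(e^{-p}|x|)$. Therefore (4.5) gives, on $\mathcal A_y$,

$$D_{n+1}(y,y^*)>0,\qquad\|\Psi_n(G_{y,y})\|_\pi\le2p^5D_{n+1}(y,y^*).\tag{4.6}$$

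Integration along the line gives, on the whole probability space,

$$D_n(y,y^*)=\epsilon^{-1}\int_y^{y^*}\{v^T\psi_n(G_{y,y'})+e_n(y')\}\,dy',\tag{4.7}$$

where $|e_n(y')|\le|v|\{\exp(e^{-p}\delta|v|)-1\}\|\Psi_n(G_{y,y'})\|_\pi$.

### 4·5. A norm for handling rare events

A kernel may be very large on rare configurations, so such configurations cannot simply be discarded. The last sum in (4.3) deals with this difficulty.

Consider polynomials $R(\mu)=\sum_{j\le k}\int H_j\,d\mu^j$ in a signed measure $\mu$, with symmetric kernels taking values in $L_1(\pi)$. Define

$$[R]=\sup E\|H_j(X_{i_1}+Z_{i_1},\ldots,X_{i_j}+Z_{i_j})\|_\pi .$$

The supremum is over $0\le j\le k$, over points $X_1,\ldots,X_k$, and over indices $i_1,\ldots,i_j$ in $\{1,\ldots,k\}$, with repetitions allowed.

LEMMA 4·3. *For any fixed $X_i$, $u_i$ and signed measure $\omega$,*

$$E\Big\|R\Big(\sum u_i\chi_{X_i+Z_i}+K\omega\Big)\Big\|_\pi\le\Big(1+\sum|u_i|+\|\omega\|\Big)^k[R],$$

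$$[R(\cdot+K\omega)]\le(k+1)(1+\|\omega\|)^k[R].$$

*Conversely, if $[R]<\infty$, there are $X_i$ and $u_i\ge0$ with $\sum u_i\le\frac18$ such that*

$$E\Big\|R\Big(\sum u_i\chi_{X_i+Z_i}\Big)\Big\|_\pi\ge\tfrac12(16k^3)^{-k}[R].$$

*Proof.* For the first two statements, expand $R$ multilinearly. An argument integrated against $K\omega$ is an $\omega$-mixture of points with fresh standard normal noise added, so every resulting term is covered by the definition of $[R]$.

For the last statement, $j!\,H_j(x_1,\ldots,x_j)$ is the mixed derivative at zero of $R(\sum_lw_l\chi_{x_l})$, taken once in each $w_l$. Markov's inequality bounds the derivative of a polynomial of degree $k$ on $[0,1/(8k)]$ by $16k^3$ times its supremum. By duality it also holds for polynomials with values in a normed space. Apply it to each $w_l$ in turn, with $x_l=X_{i_l}+Z_{i_l}$ and the norm $E\|\cdot\|_\pi$. □

Let $R_0(\mu)=\Psi_0(F_0+\epsilon\mu)$ and $U=[R_0]$, which is finite by (2.2). Now $\Psi_n(G)$ is an average of translates of $\Psi_0(G^{(-\eta)})$ with $|\eta|\le\epsilon/p^2$. Also $F_x-F_0=K\omega$ for some $\omega$ with $\|\omega\|\le|x|$. Lemma 4·3 therefore gives, for $n\le p$,

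$$E\Big\|\Psi_n\Big\{F_0+\epsilon\Big(\sum u_i\chi_{X_i+Z_i}+K\omega\Big)\Big\}\Big\|_\pi\le2U\Big(2+\sum|u_i|+\|\omega\|\Big)^k.\tag{4.8}$$

Call a quantity *negligible* if its modulus is at most $p^{Ck}e^{-c\lambda}U$. Conditionally on everything except $Z_1,\ldots,Z_k$, the measure $G_{y,y'}$ has the form in (4.8), with $\|\omega\|\le2\rho|v|+\sum|w_i|+1$. By (4.4), the bound $Ee^{4k|v|^2}\le C^k$ and the Cauchy–Schwarz inequality, we obtain the following rule.

> (R) Suppose that an event is determined by variables independent of $Z_1,\ldots,Z_k$ and has probability at most $Ce^{-c\lambda}$. Then its contribution to $E\{e^{k|v|^2}\|\Psi_n(G_{y,y'})\|_\pi\}$ is negligible. This remains true if up to $k$ terms $\epsilon wK\chi_x$, with $|w|\le1$ and determined by those variables, are added to $G_{y,y'}$.

The same estimates show that the term $e_n$ in (4.7) contributes negligibly in expectation, and that

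$$I_n=\sup_{|y|\le\delta}E\|\Psi_n(G_{y,y})\|_\pi$$

is at most $p^{Ck}U$.

We now choose the $X_i$ and $u_i$ so that a reverse inequality holds for $I_0$. Let $W=KN_0+\frac18N(Z_0,3I)$, which has the form $K\omega$, and let $TR=ER(\cdot+W)$. Since $1-T$ lowers the degree of a polynomial, $(1-T)^{k+1}R_0=0$. Thus

$$R_0=\sum_{i=1}^{k+1}(-1)^{i-1}\binom{k+1}{i}T^{i-1}(TR_0).$$

The operator $T^{i-1}$ averages over a sum of $i-1$ independent copies of $W$. Lemma 4·3 and (4.4) consequently give $U\le p^{Ck}[TR_0]$. Choose the $X_i$ and $u_i$ by applying the last part of Lemma 4·3 to $TR_0$. Since $W$ is independent of $Z_1,\ldots,Z_k$, Jensen's inequality yields

$$I_0\ge E\|\Psi_0(G_0)\|_\pi\ge p^{-Ck}U.\tag{4.9}$$

### 4·6. Comparison of slopes

The next lemma is the main step.

LEMMA 4·4. *For $y,y'\in[-\delta,\delta]$ and $n\le p$,*

$$|Ev^T\psi_n(G_{y,y'})-Ev^T\psi_n(G_{y',y'})|\le p^{-7}I_n+\text{a negligible term}.$$

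*Proof. Step 1: an exact expansion.* Move the origin to $y'v$, and translate $B$ and the labels $a_i$ by $-y'$. Let $\Delta$ be the corresponding translate of

$$(\chi_y-\chi_{y'})/\epsilon+M_y-M_{y'}.$$

Its moments of order at most $r$ vanish, and its $l$th moment is at most $2(2A)^l$ in modulus. By Cauchy's inequality, any $f$ analytic near the complex disc $|a|\le6A$ satisfies

$$\Big|\int f\,d\Delta\Big|\le3^{-r}\sup_{|a|\le6A}|f(a)|.\tag{4.10}$$

Given $v$, the $j$th cumulant of $\int f\,dN_y$, for bounded $f$, is the integral of $w^jf^j$ against the Poisson intensity. By Lemma 4·1 this does not depend on $y$ for $2\le j\le k$. Comparing means as well, $N_y$ and $N_{y'}+(M_y-M_{y'})_v$ have the same moment measures up to order $k$. We may therefore replace $G_{y,y'}$ by $G_{y',y'}+\epsilon K\Delta_v$ in the first expectation.

Integration against $q$ differentiates a polynomial of degree $k$ at zero. Taylor's formula thus expresses the required difference exactly as

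$$\sum_{j=1}^k\frac1{j!}E\int v^T\psi_n\Big(G_{y',y'}+\epsilon\sum_{l=1}^jw'_lK\chi_{x_l}\Big)\prod_{l=1}^jq(dw'_l)\,\Delta_v(x_l)\,dx_l .\tag{4.11}$$

Let $\mathcal D$ consist of the triples $(w_i,a_i,a_iv+z_i)$ making up $N_{y'}$, together with the vectors $Z_i-y'v$ for $0\le i\le k$. These data determine $G_{y',y'}$. Each vector in $\mathcal D$ is a known multiple of $v$, with coefficient at most $11A$ in modulus, plus independent standard normal noise. Hence, given $\mathcal D$,

$$v\sim N(\bar v,I/p'),$$

where $p'$ is $p$ plus the sum of the squared coefficients.

Call $(\mathcal D,x_1,\ldots,x_j)$ *regular* if

(i) the Poisson process has at most $m$ points;

(ii) the Gram matrix $\Gamma$ of $x_1,\ldots,x_j$ satisfies $\|\Gamma-pI\|_{\rm op}\le p/A^2$;

(iii) $|\bar v|\le4/A$.

Under (i), relation (4.1) gives $p'=p\{1+o(A^{-2})\}$.

*Step 2: regular configurations.* For complex $a=(a'_1,\ldots,a'_j)$ with $|a'_l|\le11A$, put $\sigma=\sum a_l'^2$ and $\xi=\sum a'_lx_l$, and define

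$$\Xi(a)=E\{\exp(v^T\xi-\sigma|v|^2/2)\mid\mathcal D\}.$$

For real $a$ this is the conditional mean of $\prod_l\phi(x_l-a'_lv)/\phi(x_l)$. Gaussian integration gives

$$\log\Xi(a)=-\frac p2\log\Big(1+\frac\sigma{p'}\Big)+\frac{2p'\bar v^T\xi+\xi^T\xi-p'\sigma|\bar v|^2}{2(p'+\sigma)}.$$

For a regular configuration, $\xi^T\xi=p\sigma+O(pj)$, $\sigma|\bar v|^2=O(j)$ and $\sigma^2/p=o(j)$. The two terms $\mp p\sigma/(2p')$ cancel, leaving

$$\log\Xi(a)=\frac{p'}{p'+\sigma}\sum_la'_l\,\bar v^Tx_l+O(j).$$

Write $S=\sum_l|\bar v^Tx_l|$. Then $|\Xi(a)|\le\exp(7AS+Cj)$ when all $|a'_l|\le6A$. Let $a^*$ have coordinates $\pm10A-y'$, with the signs of the $\bar v^Tx_l$. These coordinates are atoms of the translated $B$, and $\Xi(a^*)\ge\exp(8AS-Cj)$.

Inserting a factor $v$ in the definition of $\Xi$ multiplies it by $(p'\bar v+\xi)/(p'+\sigma)$, a vector of length less than one. Applying (4.10) in each coordinate, we obtain

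$$\Big|E\Big\{v\prod_l\Delta_v(x_l)\,\Big|\,\mathcal D\Big\}\Big|\le(C3^{-r})^j\,\Xi(a^*)\prod_l\phi(x_l)\le p^{-9j}E\Big\{\prod_lB_v(x_l)\,\Big|\,\mathcal D\Big\}.\tag{4.12}$$

We now use the multivariate Mecke equation (Last & Penrose, 2018, Theorem 4.4). For a Poisson process with $J$ points and a nonnegative function $f$ of the process, it implies the following: adding $j$ points, integrating each against the intensity, and taking the expectation of $f$ gives $E\{J(J-1)\cdots(J-j+1)f\}$.

Apply this conditionally on $v,Z_0,\ldots,Z_k$, recalling that $|q|\otimes B\le2\Lambda_{y'}$. By (4.12), the regular part of (4.11) is at most

$$E\Big\{\|\Psi_n(G_{y',y'})\|_\pi\,1(J\le m+k)\sum_{j\ge1}\binom Jj(2p^{-9})^j\Big\}\le p^{-7}I_n$$

in modulus.

*Step 3: irregular configurations.* Since $|x|\le e^x+e^{-x}$ for real $x$,

$$|\partial\phi(x-av)/\partial a|\le e^{|v|^2/2}\big[\phi\{x-(a+1)v\}+\phi\{x-(a-1)v\}\big].$$

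It follows that $|\Delta_v|\le e^{|v|^2/2}\Delta^+_v$ for a positive measure $\Delta^+$ on $[-3A,3A]$ that has mass at most $p$ and does not depend on $v$. Also $\|q\|\le p$.

Draw the $w'_l$ and $a'_l$ independently from the normalised versions of $|q|$ and $\Delta^+$. Put $x_l=a'_lv+z'_l$, with fresh standard normal $z'_l$. The irregular part of the $j$th term of (4.11) is then bounded by

$$Cp^{2k}E\{1(\text{irregular})\,e^{k|v|^2}\|\Psi_n(\cdots)\|_\pi\},\tag{4.13}$$

where $\Psi_n$ has the argument displayed in (4.11).

By (4.2), condition (i) fails with probability at most $e^{-m/2}$. Let $Z'$ be the matrix with rows $z'_l$. Outside an event of probability $Ce^{-\lambda}$, we have $|v|\le2$, $|Z'v|\le C\lambda^{1/2}$ and $\|Z'Z'^T-pI\|_{\rm op}\le C(\lambda p)^{1/2}$. These imply

$$\|\Gamma-pI\|_{\rm op}\le C\{(\lambda p)^{1/2}+A(k\lambda)^{1/2}+kA^2\}=o(p/A^2),$$

so (ii) holds. Neither condition involves $Z_1,\ldots,Z_k$. By (R), their failure contributes negligibly.

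Suppose finally that (i) and (ii) hold and (iii) fails. This event does involve $Z_1,\ldots,Z_k$, so we replace it by one that does not. Condition on $\mathcal D$ and on all the $(w'_l,a'_l,x_l)$. This fixes the argument of $\Psi_n$, and leaves $v$ normal with mean $\tilde v=(p'\bar v+\xi)/(p'+\sigma)$ and covariance $I/(p'+\sigma)$.

Since $|\xi|/p=o(1/A)$, we have $|\tilde v|\ge3/A$. The conditional mean of $|v|^2$ is $1+|\tilde v|^2-o(A^{-2})$, and its standard deviation is $O\{(1+|\tilde v|)p^{-1/2}\}=o(|\tilde v|^2)$. Hence $|v|^2>1+A^{-2}$ with conditional probability at least $\frac12$.

The weight $e^{k|v|^2}$ increases with $|v|$. We may therefore bound this part of (4.13) by replacing its indicator with twice the indicator of $\{|v|^2>1+A^{-2}\}$. That event depends on $v$ alone and has probability at most $\exp(-cp/A^4)\le e^{-\lambda}$. Rule (R) completes the proof. □

### 4·7. Completion of the proof of Theorem 2·1

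Given $y\in[-\delta,\delta]$, choose $y^*$ in the same interval with $|y-y^*|=\delta$. Add (4.7) to its counterpart with $y$ and $y^*$ interchanged. Apart from negligible terms,

$$ED_n(y,y^*)+ED_n(y^*,y)=\epsilon^{-1}\int_y^{y^*}\{Ev^T\psi_n(G_{y,y'})-Ev^T\psi_n(G_{y^*,y'})\}\,dy'.$$

Lemma 4·4 compares each expectation in the integrand with $Ev^T\psi_n(G_{y',y'})$. The left side is therefore at most $2\rho p^{-7}I_n$ plus a negligible term.

Take expectations in (4.6) for both $y$ and $y^*$, and add. By (R) and (4.7), the complements of $\mathcal A_y$ and $\mathcal A_{y^*}$ contribute negligibly. Since $4\rho\le p$, we obtain

$$I_n\le p^{-1}I_{n+1}+p^{Ck}e^{-c\lambda}U\qquad(0\le n<p).$$

Iterate this, using $I_p\le p^{Ck}U$, and combine the result with (4.9):

$$p^{-Ck}U\le I_0\le p^{Ck}e^{-c\lambda}U=p^{(C-cC_1)k}U .$$

For a large enough absolute constant $C_1$, this forces $U=0$. Then (4.7) and (4.8) give $D_1(y,y^*)=0$ almost surely. But (4.6) says that $D_1(y,y^*)>0$ on $\mathcal A_y$, an event of positive probability.

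Hence $b>\epsilon\rho/2$. Undoing the rescaling proves both parts of the theorem. □

## 5. CONCLUDING REMARKS

The unbiased estimability that makes the density power divergence convenient carries a cost in maximum bias. In the normal location model, no choice of kernel satisfying (2.2), and no fixed increase in order, removes that cost. The lower bounds also apply to any larger model containing this family, since a criterion can be restricted to it. They are compatible with a high breakdown point, which requires only that the bias be finite in each dimension.

Three limitations should be noted.

First, (2.3) is a worst case over parameter sets. We have not bounded the bias of the minimiser for the single choice $\Omega=R^p$.

Secondly, the nearly linear threshold is proved for total variation contamination with $\epsilon\le e^{-2p}$. This covers the sensitivity and every guarantee that is uniform in small $\epsilon$. For gross errors the exponent is located only between $\frac12$ and $1$. For $k$ well below $p$, the best total variation sensitivity is located only between $(p/k)^{1/4}$, up to logarithms, and $(p/k)^{1/2}$.

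Thirdly, the logarithmic factors have not been optimised, so the bounds describe growth rates and are not numerical guidance for moderate $p$. The efficiency and computation of the estimators in §3 have not been studied.
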